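# Distribution-Free Conditional Coverage under Equicontinuous Target Shift with Known Covariate Ratios

Claude

*Autonomous unpublished manuscript*

## Abstract

In a single population, distribution-free prediction sets cannot usefully cover conditionally on a continuous covariate, even if the covariate distribution is known. We show that target shift removes this obstruction. We consider an outcome in $[0,1]$, one labeled source, and $K$ unlabeled populations, including the target, that share the law of the covariates given the outcome. The source law is arbitrary. The outcome likelihood ratios are unknown members of a known compact class of positive continuous functions, and need not be identified. When the covariate density ratios are known, we construct randomized sets with finite-sample conditional coverage. At almost every nonatomic covariate value, their expected length converges to the value of a moment problem, and no valid procedure with the same information is shorter at any sample size. For identified, distinct, bounded exponential tilts and a regular conditional density, this length exceeds the oracle length by $\{C+o(1)\}K^{-2}$, with $C$ explicit. If the oracle boundary is regular and varies with the covariates, no choice of populations improves this order. With finite unlabeled samples, we obtain simultaneous coverage over a Vapnik–Chervonenkis class of subgroups. The number of labels needed to approach the same length depends on neither the class nor the subgroup size.

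## 1. Introduction

A prediction set for a patient is most useful if it covers at the stated level for patients with the same covariates. Conformal prediction guarantees coverage on average over covariates, and in general this cannot be improved. Distribution-free conditional coverage forces infinite expected length at almost every nonatomic covariate value (Vovk, 2012; Lei and Wasserman, 2014; Barber et al., 2021). For an outcome in $[0,1]$ and level $1-\alpha$, the same argument gives the lower bound $1-\alpha$, which is attained by ignoring the data. Unlabeled data do not help, because the law of the outcome can be altered on a small set of covariate values without changing the covariate distribution.

We study this question under target shift, where populations differ in the law of the outcome $Y$ and share the law of the covariates $X$ given $Y$. For finitely many labels, Podkopaev and Ramdas (2021) reweighted conformal calibration, while Si et al. (2024) and Li et al. (2026) protected it against a confidence region of weights. For continuous outcomes, the weights solve an ill-posed integral equation (Zhang et al., 2013; Kim et al., 2024; Liu and Guo, 2026). Yi et al. (2025), our starting point, combined spline estimates of the weights with highest-density scores and proved asymptotic marginal coverage. None of these coverage guarantees is conditional on the covariates. Yi et al. (2025) listed conditional coverage and the use of several sources as separate problems for future work. We show that the second provides a solution to the first.

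Existing distribution-free approaches to conditional coverage restrict the conditioning events and use labeled data to check them. They include classes of subgroups (Barber et al., 2021), classes of covariate reweightings (Gibbs et al., 2025), and Chebyshev intervals built from multicalibrated moments (Jung et al., 2021). Their demand for labels grows with the richness of the class. The multi-source method of Hore et al. (2026) assumes a shared law of $Y$ given $X$, and under that assumption the covariate laws place no restriction on the outcome.

Under target shift, each covariate density ratio is a conditional moment of the outcome. This identity is normally used to estimate the weights. We use it to constrain the outcome law at a covariate value near which no label has been seen. The closest idea is that of Roberts et al. (2022), who identified class probabilities from a population classifier when there are finitely many classes and at least as many populations. For a continuous outcome, finitely many moments generally leave the conditional law undetermined. We ask how much valid inference they permit.

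Our results concern bounded outcomes and weights in a known compact class of positive continuous functions. The first three take the covariate density ratios as known, which represents unlimited unlabeled data.

1. We construct sets with conditional coverage for every source law and every labeled sample size (Theorem 1).
2. At almost every nonatomic $x$, we determine the smallest attainable expected length $L(x)$ for each distribution in the model, and our sets attain it asymptotically (Theorems 1 and 2). With one source, one target and an identified weight, $L(x)<1-\alpha$ unless the covariate ratio at $x$ equals one exceptional value.
3. For identified, distinct, bounded exponential tilts and a regular target conditional density $f$, the excess of $L(x)$ over the oracle length is asymptotic to
$$\frac{\pi^2}{3K^2}\sum_b b(1-b)\frac{|f'(b)|}{f(b)},$$
where $b$ runs over the interior boundary points of the oracle set (Theorem 3). If a regular boundary point varies with $x$, no choice of populations improves the order $K^{-2}$ (Theorem 4).
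4. With finite unlabeled samples, we cover all subgroups of probability at least $\delta$ in a Vapnik–Chervonenkis (VC) class. The number of labels needed to approach the average of $L$ is independent of $\delta$ and of the class. Without a shift, of order $1/\delta$ labels can be necessary (Theorem 5).

Section 2 describes the method and Section 3 states its properties. Section 4 gives analytic examples, and Section 5 discusses limitations. All theorems are proved in the Supplementary Material.

## 2. Proposed Method

### 2.1. Setup and Motivation

Let $X\in\mathbb R^p$, $Y\in I=[0,1]$ and $\alpha\in(0,1)$. We observe $n$ independent pairs $(X_i,Y_i)$ from the source $P=Q_0$. The target is $Q=Q_1$, and $Q_2,\ldots,Q_K$ are auxiliary populations. The case $K=1$ has only a source and a target. Target shift means that
$$\frac{dQ_k}{dP}(x,y)=w_k(y)\qquad(k=1,\ldots,K).$$
The vector $w=(w_1,\ldots,w_K)$ is unknown and belongs to a known class $\mathcal W$ of functions $I\to[1/B,B]^K$. The model consists of all pairs $(P,w)$ with $w\in\mathcal W$ and $\mathbb E_Pw_k(Y)=1$ for every $k$. By distribution-free we mean that $P$ is otherwise unrestricted.

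We write $\nu(\phi)=\int\phi\,d\nu$, $|C|$ for Lebesgue measure, and $\|\cdot\|$ for the maximum norm on $\mathbb R^K$. Integrals without a stated measure are Lebesgue integrals.

The covariate density ratios $r_k=dQ_k^X/dP^X$ satisfy
$$r(x)=\mathbb E_P\{w(Y)\mid X=x\}.\tag{1}$$
The left side is determined by unlabeled data. To see its value, suppose briefly that $w_1$ is known. Then
$$Q\{w_1(Y)<\alpha r_1(x)\mid X=x\}=\frac{\mathbb E_P[w_1(Y)1\{w_1(Y)<\alpha r_1(x)\}\mid X=x]}{r_1(x)}\le\alpha.\tag{2}$$
Thus $\{y:w_1(y)\ge\alpha r_1(x)\}$ has conditional coverage, however irregularly the outcome depends on $x$.

To use all the information in (1), let $\mathcal V\subset\mathcal W$ and $R\subset\mathbb R^K$ be compact sets of plausible weights and ratios. The compatible target conditional laws form the class
$$\mathcal N(\mathcal V,R)=\left\{\frac{v_1\,\mu}{\mu(v_1)}:\ v\in\mathcal V,\ \mu\text{ a probability on }I,\ \mu(v)\in R\right\}.$$
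We identify a point with the corresponding singleton. With $v_0=r_0=1$, a single weight vector gives the convex moment class
$$\mathcal N\{v,r(x)\}=\{\nu:\ \nu(v_k/v_1)=r_k(x)/r_1(x),\ k=0,\ldots,K\}.\tag{3}$$

A randomized set that includes $y$ with probability $\phi(y)$ has expected length $\int\phi$. Define
$$L_\alpha(\mathcal N)=\inf\left\{\int_I\phi:\ \phi:I\to[0,1]\text{ continuous},\ \nu(\phi)\ge1-\alpha\text{ for all }\nu\in\mathcal N\right\}.\tag{4}$$
The identified set of weights is $\mathcal W^*=\{v\in\mathcal W:\mathbb E_P\{v(Y)\mid X\}=r(X)\text{ almost surely}\}$. Our two benchmarks are
$$L(x)=L_\alpha[\mathcal N\{\mathcal W^*,r(x)\}],\qquad L^*(x)=L_\alpha\{Q(\cdot\mid x)\}.$$
The second is the length available to an oracle who knows the target conditional law.

In **Scenario 1**, a Borel version $r:\mathbb R^p\to[1/B,B]^K$ of the covariate ratios is given. In **Scenario 2**, only finite covariate samples are available.

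### 2.2. Prediction with Known Covariate Ratios

A procedure $C$ is *conditionally valid* if, for every $(P,w)$ in the model and every version of $r$,
$$\mathbb P\{Y\in C(X)\mid X=x\}\ge1-\alpha\quad\text{for almost every }x.\tag{5}$$
Here $(X,Y)\sim Q$ is independent of the data, and $\mathbb P$ also averages over the data and any randomization. All the covariate laws have the same null sets.

**Step 1: Confidence set for the weights.** Let $\kappa$ be a Gaussian kernel with $\kappa(x,x)=1$ and reproducing kernel Hilbert space $\mathcal H$. Following the distribution-matching idea of Zhang et al. (2013), set
$$D_n(v)=\max_k\left\|\frac1n\sum_{i=1}^n\{v_k(Y_i)-r_k(X_i)\}\kappa(X_i,\cdot)\right\|_{\mathcal H},$$
$$\widehat{\mathcal W}_\beta=\{v\in\mathcal W:D_n(v)\le c_n(\beta)\},\qquad c_n(\beta)=\frac{2B}{\sqrt n}\left[1+\{2\log(K/\beta)\}^{1/2}\right].$$

**Step 2: Compatible conditional laws.** With $\beta_n=\alpha/(n+1)$, form $\widehat{\mathcal N}_x=\mathcal N\{\widehat{\mathcal W}_{\beta_n},r(x)\}$.

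**Step 3: Shortest inclusion function.** Choose $\widehat\phi_x$ feasible for $L_{\alpha-\beta_n}(\widehat{\mathcal N}_x)$, with integral within $1/n$ of the infimum. For measurability, take the first such function in a list of the piecewise linear functions with rational knots and values.

**Step 4: Prediction set.** Draw an independent uniform $U$ on $(0,1)$ and report $\widehat C(x)=\{y:\widehat\phi_x(y)>U\}$.

The labels enter only in Step 1, where they are used to learn $K$ functions of one variable.

### 2.3. Prediction with Finite Unlabeled Samples

Let $\mathcal A$ be a class of Borel subgroups of VC dimension $d\ge1$, taken countable to avoid measurability issues. Fix $\delta,\beta\in(0,1)$. We now require that, with probability at least $1-\beta$,
$$\mathbb P\{Y\in C(X)\mid X\in A,\text{ data}\}\ge1-\alpha\quad\text{for all }A\in\mathcal A\text{ with }Q^X(A)\ge\delta.\tag{6}$$
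We adapt the auditing loop of multicalibration (Hébert-Johnson et al., 2018), applying it to the covariate ratios so that it uses no labels. Fix a tolerance $0<\varepsilon\le\min(\alpha/2,1/4)$.

**Step 1: Weights.** Form $\widehat{\mathcal W}_{\beta/2}$ as before, replacing $r_k(X_i)\kappa(X_i,\cdot)$ by $\kappa(X_i^{(k)},\cdot)$, where $X_1^{(k)},\ldots,X_n^{(k)}$ are drawn from $Q_k^X$.

**Step 2: Pilot.** Take any estimate $\widetilde r:\mathbb R^p\to[1/B,B]^K$ from separate unlabeled data, and treat it as fixed. Round it to a function $\rho$ with $\|\rho-\widetilde r\|\le\varepsilon^2$ and at most $M=\lceil B/\varepsilon^2\rceil^K$ values $\rho_j$. Put $S_j=\{x:\rho(x)=\rho_j\}$, $\eta=\varepsilon\delta/(2BM)$ and $N_\eta=\lfloor1/\eta\rfloor+1$.

**Step 3: Audit.** Start with $Z=\varnothing$. In each of at most $N_\eta$ rounds, draw
$$m_0=\left\lceil\frac{c_0B}{\varepsilon^2\eta}\left\{d\log\frac B\eta+\log\frac{2(K+1)N_\eta}{\beta}\right\}\right\rceil$$
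fresh covariates from each population, where $c_0$ is the universal constant in Section S7. Let $\widehat Q_0,\ldots,\widehat Q_K$ be their empirical laws. Search for a set $T=(A\cap S_j)\setminus Z$, with $A\in\mathcal A$, such that
$$\widehat Q_0(T)\ge3\eta/2,\qquad\max_k\left|\widehat Q_k(T)/\widehat Q_0(T)-\rho_{jk}\right|>4B\varepsilon.$$
If one exists, add it to $Z$ and continue. Otherwise stop. If the rounds run out first, set $Z=\mathbb R^p$.

**Step 4: Prediction set.** On $Z$, report $\widetilde C(x)=I$. On $S_j\setminus Z$, report $\widetilde C(x)=\{y:\phi_j(y)>U\}$. Here $\phi_j$ is feasible and within $\varepsilon$ of optimal for $L_{\alpha-\varepsilon}\{\mathcal N(\widehat{\mathcal W}_{\beta/2},R_j)\}$, and $R_j$ is the closed ball of radius $7B\varepsilon$ about $\rho_j$.

## 3. Theoretical Properties

Validity and optimality require one assumption.

**Assumption 1.** The class $\mathcal W$ consists of continuous functions $I\to[1/B,B]^K$ and is compact in the uniform norm.

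Closed Hölder balls, and closed Sobolev balls of order above $1/2$, qualify after intersection with these bounds. The Sobolev case is the smoothness condition of Yi et al. (2025), except that we need a known radius. We impose no identification or singular-value condition.

**Theorem 1.** *Under Assumption 1, the following hold in Scenario 1.*

*(a) For every $n$, the procedure $\widehat C$ is conditionally valid.*

*(b) For every $(P,w)$ in the model and every $x$, $\limsup_{n\to\infty}\mathbb E|\widehat C(x)|\le L(x)$.*

*(c) Suppose that $\mathcal W$ lies in a finite-dimensional linear space on which $v\mapsto\mathbb E_P\{v(Y)\mid X\}$ is injective, and that $r(x)$ is interior to the convex hull of $w(I)$. Then $\mathbb E|\widehat C(x)|\le L(x)+O\{(\log n/n)^{1/2}\}$.*

The matching lower bound holds at each distribution and each sample size.

**Theorem 2.** *Let $C$ be conditionally valid, and fix $n$ and $(P,w)$. The following hold for almost every $x$ that is not an atom of $P^X$.*

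*(a) Under Assumption 1, if $C$ uses the labeled source sample and $r$, then $\mathbb E|C(x)|\ge L(x)$.*

*(b) Under Assumption 1, if $\mathcal W^*=\{w\}$, the same bound holds when $C$ also uses all the covariate laws and finite labeled samples from every population.*

*(c) If $\mathcal W$ is instead the class of all continuous functions $I\to[1/B,B]^K$, and $C$ uses the information in (a), then $\mathbb E|C(x)|\ge1-\alpha$.*

Hence $L(x)$ is exactly the price of conditional coverage in Scenario 1, and a single procedure attains it throughout the model. Part (b) shows that labeled target data cannot lower this price once the weights are identified. Part (c) shows that continuity of the weights without compactness is insufficient.

**Corollary 1.** *Under Assumption 1, suppose that $\mathcal W^*=\{w\}$. For almost every $x$, we have $L(x)<1-\alpha$ if and only if $r_k(x)/r_1(x)\ne\int_Iw_k/w_1$ for some $k\in\{0,\ldots,K\}$. For $K=1$, the condition is $1/r(x)\ne\int_I1/w$.*

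Without a shift the condition always fails, which recovers the classical impossibility result. We next determine how quickly more populations close the gap to the oracle.

**Assumption 2.** At the given $x$, the target conditional law has a continuous positive density $f$ on $I$. There is a level $t$ with $\int_{\{f>t\}}f=1-\alpha$. The equation $f=t$ has finitely many solutions $b_1,\ldots,b_J$, all in $(0,1)$, and $f$ has a nonzero derivative at each.

**Assumption 3.** There is a bounded sequence of distinct numbers $\theta_0=0,\theta_1,\theta_2,\ldots$ with $w_k(y)\propto\exp(\theta_ky)$. For each $K$, Assumption 1 holds and the first $K$ weights are identified.

**Theorem 3.** *Fix $P$, $Q$ and a point $x$ at which (1) holds for all the weights. Let $L_K(x)$ denote $L(x)$ based on $Q_1,\ldots,Q_K$. Under Assumptions 2 and 3,*
$$\lim_{K\to\infty}K^2\{L_K(x)-L^*(x)\}=\frac{\pi^2}{3}\sum_{j=1}^Jb_j(1-b_j)\frac{|f'(b_j)|}{f(b_j)}.$$

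Given the target, the limit does not depend on the auxiliary tilts. The constant comes from an extremal problem for entire functions of exponential type, which we solve using a function of Vaaler (1985). A rescaled copy of that function is the asymptotically optimal inclusion probability near each $b_j$.

The order $K^{-2}$ cannot be improved by using other populations, provided that the oracle set moves with $x$.

**Assumption 4.** There are $c\in(0,1)$ and a measurable $b:\mathbb R^p\to[c,1-c]$ such that $b(X)$ has a density bounded by $1/c$ under $Q$. For almost every $x$, the target conditional density satisfies $c\le f_x\le1/c$, there is $t_x$ with $\int_{\{f_x>t_x\}}f_x=1-\alpha$, and
$$\frac{f_x(y)-t_x}{y-b(x)}\ge c\quad\text{whenever }0<|y-b(x)|\le c.$$

**Theorem 4.** *Under Assumptions 1 and 4, $L(X)-L^*(X)\ge c'K^{-2}$ with $Q$-probability at least $1/2$. The constant $c'>0$ depends only on $c$.*

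Finally, we turn to Scenario 2.

**Theorem 5.** *Suppose that Assumption 1 holds.*

*(a) For every $(P,w)$, every $n$ and every pilot, $\widetilde C$ satisfies (6) with probability at least $1-\beta$. Apart from the pilot, it uses*
$$n+O[\delta^{-2}\{d\log(2/\delta)+\log(1/\beta)\}]$$
*unlabeled observations per population, with a constant depending only on $(\varepsilon,B,K)$.*

*(b) Fix $(P,w)$ and $\gamma>0$. There is $\varepsilon_0>0$ such that each $\varepsilon\le\varepsilon_0$ admits an $n_0$ with the following property. If $n\ge n_0$ and $\mathbb E_P\|\widetilde r(X)-r(X)\|\le\varepsilon^2$, then, with probability at least $1-\beta$,*
$$\mathbb E_Q\{|\widetilde C(X)|\mid\text{data}\}\le\mathbb E_QL(X)+\gamma.$$
*Neither $\varepsilon_0$ nor $n_0$ depends on $\mathcal A$, $d$ or $\delta$.*

*(c) Suppose that $w_k\equiv1$ for all $k$ and that $\mathcal A$ contains a partition into sets of probability $\delta$. Any procedure with guarantee (6) has $\mathbb E|C(X)|\ge(1-\alpha)(1-\beta)-n\delta$, even if it knows $P^X$.*

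The pilot condition places no restriction on the distribution. Universally consistent regression of the population index on $X$ (Stone, 1977), followed by taking and truncating ratios, meets it with probability tending to one as the pilot sample grows.

## 4. Examples

**One source and one target.** Suppose that $w$ is identified and $1/w$ is affine and nonconstant. By (3), $r(x)$ then determines the target conditional mean $m(x)$. If $0<m(x)\le\alpha\le1/2$, the inclusion function $\phi(y)=\{1-\alpha y/m(x)\}_+$ is feasible, so
$$L(x)\le m(x)/(2\alpha).$$
This is a case of the randomized Markov inequality (Ramdas and Manole, 2023). It shows that two populations can already give very short sets.

**A location–scale shift.** One simulation design of Yi et al. (2025) has source outcome law $N(0,1.5^2)$ and target outcome law $N(1,0.5^2)$. Hence $w(y)=3\exp\{1/4-(16/9)(y-9/8)^2\}$. This design is outside Assumption 1, but (2) applies if $w$ and $r$ are known. It gives the bounded interval
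$$\frac98\pm\frac34\left\{\log\frac{3e^{1/4}}{\alpha r(x)}\right\}^{1/2},$$
which has conditional coverage for every law of $X$ given $Y$.

**Several location shifts.** Normal outcome laws truncated to $I$, with a common scale and distinct bounded locations, are exponential tilts of one another. If the true law has $X=Y+e$ with $e$ independent of $Y$, the weights are identified. Indeed, $\mathbb E_P\{v(Y)\mid X\}=0$ forces the Fourier transform of $v\,dP^Y$ to vanish near zero, and this transform is entire. Thus Assumption 3 holds, although the procedure does not know the additive structure.

## 5. Conclusion

Under target shift, population membership acts as a noisy measurement of the outcome that is recorded for every unlabeled individual. We have determined how much conditional predictive inference this measurement supports when the covariate ratios are known and the weights lie in a compact class. With finite unlabeled samples, it lets unlabeled data bear the cost of refining the subgroups.

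There are several limitations. Pointwise coverage requires known covariate ratios, and it relies on target shift holding at the covariate value in question. Theorem 3 lets $n\to\infty$ before $K\to\infty$. Bounded tilts are nearly collinear, so the required $n$ may grow rapidly with $K$, and we have not determined the joint rate. The unlabeled sample bound in Theorem 5 is exponential in $K$ and is not claimed to be sharp. We have not studied efficient computation or numerical performance.

## Supplementary Material

### S1. Properties of the length functional

Probabilities on $I$ carry the weak topology. Each $\mathcal N(\mathcal V,R)$ is compact, being a continuous image of a compact set of pairs $(v,\mu)$. A superscript $\varepsilon$ denotes a closed $\varepsilon$-neighborhood, taken within $\mathcal W$ for sets of weights.

**Lemma 1.** *Let $\mathcal N$ be a compact set of probabilities on $I$.*

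*(i) If $\alpha'\ge\alpha$, then $0\le L_\alpha(\mathcal N)-L_{\alpha'}(\mathcal N)\le(\alpha'-\alpha)/\alpha$.*

*(ii) As $\varepsilon\downarrow0$, $L_\alpha\{\mathcal N(\mathcal V^\varepsilon,R^\varepsilon)\}\downarrow L_\alpha\{\mathcal N(\mathcal V,R)\}$. Also, $\nu\mapsto L_\alpha(\nu)$ is upper semicontinuous.*

*(iii) If $\mathcal N\neq\varnothing$, then $L_\alpha(\mathcal N)$ is the maximum of $L_\alpha(\nu)$ over the closed convex hull of $\mathcal N$. Allowing Borel functions in (4) does not change its value.*

*Proof.* (i) If $\phi$ is feasible for $\alpha'$, then $1-(\alpha/\alpha')(1-\phi)$ is feasible for $\alpha$. Its integral exceeds that of $\phi$ by at most $1-\alpha/\alpha'$.

(ii) By mixing with the constant one, we may restrict (4) to functions with $\nu(\phi)>1-\alpha$ throughout $\mathcal N(\mathcal V,R)$. Such a function is feasible for the enlarged class when $\varepsilon$ is small. Otherwise, a sequence of violating pairs $(v,\mu)$ would have a limit point contradicting the strict inequality. The same argument proves upper semicontinuity.

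(iii) Let $\mathcal K$ be the closed convex hull. Clearly $L_\alpha(\nu)\le L_\alpha(\mathcal N)$ on $\mathcal K$. For $0\le s<L_\alpha(\mathcal N)$, let $\Phi_s$ be the convex set of continuous $\phi:I\to[0,1]$ with $\int\phi\le s$. Part (i) and the minimax theorem (Sion, 1958) give
$$\min_{\nu\in\mathcal K}\sup_{\phi\in\Phi_s}\nu(\phi)=\sup_{\phi\in\Phi_s}\min_{\nu\in\mathcal K}\nu(\phi)<1-\alpha.$$
So some $\nu\in\mathcal K$ has $L_\alpha(\nu)\ge s$. The maximum is attained by (ii).

Now let $\phi$ be Borel and feasible for $\mathcal N$. Each $\nu\in\mathcal K$ is the barycenter of a probability on the compact set $\mathcal N$. The barycenter identity extends to bounded Borel functions by the monotone class theorem, so $\nu(\phi)\ge1-\alpha$. Approximating $\phi$ in $L^1(\nu+\mathrm{Leb})$ by continuous functions with values in $[0,1]$, and using (i), gives $\int\phi\ge L_\alpha(\nu)$. ∎

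### S2. Proof of Theorem 1

(a) At $v=w$, the summands defining $D_n$ have mean zero by (1) and norm at most $2B$. The norm of their average therefore has expectation at most $2B/\sqrt n$. It changes by at most $4B/n$ when one observation is replaced. McDiarmid's inequality and a union bound over $k$ give
$$\mathbb P(w\in\widehat{\mathcal W}_\beta)\ge1-\beta.\tag{S1}$$

For almost every $x$, the law $\mu=P(\cdot\mid x)$ satisfies $\mu(w)=r(x)$, and $Q(\cdot\mid x)=w_1\mu/\mu(w_1)$. Thus $Q(\cdot\mid x)\in\widehat{\mathcal N}_x$ whenever $w\in\widehat{\mathcal W}_{\beta_n}$. The coverage is at least $(1-\beta_n)(1-\alpha+\beta_n)\ge1-\alpha$.

(b) Define $D(v)$ by replacing the average in $D_n(v)$ by its expectation. Both functions are 1-Lipschitz in the uniform norm. The law of large numbers and compactness give $\sup_{\mathcal W}|D_n-D|\to0$ in probability.

Convolution with a Gaussian is injective on finite signed measures, so $D$ vanishes exactly on $\mathcal W^*$. By compactness it is bounded away from zero outside $(\mathcal W^*)^\varepsilon$. Consequently, whenever $c_n(\beta)\to0$,
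$$\mathbb P\{\widehat{\mathcal W}_\beta\subset(\mathcal W^*)^\varepsilon\}\to1\quad\text{for each }\varepsilon>0.\tag{S2}$$
Lengths are at most one, so Lemma 1(i) and (ii) prove (b).

(c) Consider the linear map $v\mapsto\{n^{-1}\sum_iv_k(Y_i)\kappa(X_i,\cdot)\}_{k\le K}$. Its expectation is injective on the given finite-dimensional space. Chebyshev's inequality, applied to a basis, shows that the map is bounded below by a fixed positive constant with probability $1-O(1/n)$. With (S1), it follows that, with probability $1-O(1/n)$, every $v\in\widehat{\mathcal W}_{\beta_n}$ satisfies $\|v-w\|_\infty\le\Delta$, where $\Delta=O\{(\log n/n)^{1/2}\}$.

Let the closed ball of radius $s>0$ about $r(x)$ lie in the convex hull of $w(I)$. Take such a $v$ and a probability $\mu$ with $\mu(v)=r(x)$. Put $e=\mu(w)-r(x)$, so that $\|e\|\le\Delta$. Choose a probability $\mu'$ with $\mu'(w)=r(x)-se/\Delta$. Then
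$$\mu''=(s\mu+\Delta\mu')/(s+\Delta)$$
satisfies $\mu''(w)=r(x)$ and is within $\Delta/s$ of $\mu$ in total variation. Every member of $\widehat{\mathcal N}_x$ is therefore within $B\Delta+B^2\Delta/s$ of a member of $\mathcal N\{w,r(x)\}$ in total variation. Lemma 1(i) completes the proof. ∎

### S3. Proofs of Theorem 2 and Corollary 1

We adapt the perturbation arguments of Vovk (2012) and Lei and Wasserman (2014) so that the covariate ratios are preserved. Put $\phi_x(y)=\mathbb P\{y\in C(x)\}$ under the true law, so that $\mathbb E|C(x)|=\int\phi_x$.

(a) Let $\Sigma$ be the covariance matrix of $r(X)$ under $P$, and let $\mathbf 1$ be the vector of ones. For almost every $x$, there is a vector $a$ with $\Sigma a=r(x)-\mathbf 1$. Fix such an $x$ that is not an atom. The bounded function $h=a^\top(r-\mathbf 1)$ satisfies $\mathbb E_Ph=0$ and $\mathbb E_P(hr)=r(x)-\mathbf 1$.

Take $v\in\mathcal W^*$ and a probability $\mu$ with $\mu(v)=r(x)$. For small $s>0$, define the probability
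$$P_s=(1-s-sh)P+s\,\delta_x\otimes\mu.\tag{S3}$$
Then $\mathbb E_{P_s}\{v(Y)\mid X\}=r(X)$, and
$$\mathbb E_{P_s}r(X)=(1-s)\mathbf 1-s\{r(x)-\mathbf 1\}+sr(x)=\mathbf 1.$$
So $(P_s,v)$ belongs to the model and has the same ratio function $r$.

Under this alternative, $x$ is an atom with target conditional law $\nu=v_1\mu/\mu(v_1)$, so (5) must hold at $x$. As $s\downarrow0$, $P_s^n\to P^n$ in total variation. Hence $\nu(\phi_x)\ge1-\alpha$. This holds for every $\nu\in\mathcal N\{\mathcal W^*,r(x)\}$, and Lemma 1(iii) gives $\int\phi_x\ge L(x)$.

(b) The class (3) is convex, so Lemma 1(iii) provides $\mu_x$ with $\mu_x(w)=r(x)$ such that $\nu_x=w_1\mu_x/r_1(x)$ satisfies $L_\alpha(\nu_x)=L(x)$. The choice can be made Borel in $r(x)$. This follows because an upper semicontinuous function on a closed subset of a product of metric spaces, with compact second factor, has a Borel maximizer over sections (Bertsekas and Shreve, 1978, Proposition 7.33).

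Suppose that $\int\phi_x<L(x)$ on a set of nonatoms of positive probability. Then $\nu_x(\phi_x)<1-\alpha$ there. For some $\gamma>0$, we can therefore find sets $A$ of arbitrarily small positive probability on which $\nu_x(\phi_x)\le1-\alpha-\gamma$.

Replace $P(\cdot\mid x)$ by $\mu_x$ on $A$, keeping $w$ and $P^X$. All covariate laws are unchanged, and each joint law moves by at most $BP^X(A)$ in total variation. With $N$ labeled observations in total, the new conditional coverage on $A$ is at most $1-\alpha-\gamma+NBP^X(A)$. This contradicts (5) when $A$ is small.

(c) Fix $x$ as in (a), and let $y_0\in(0,1)$ be a nonatom of $P^Y$. Let $\tau$ map $[y_0-u,y_0+u]\subset I$ increasingly and affinely onto $[y_0-u,y_0-u/2]$, and let it be the identity elsewhere. Define $v$ on $\tau(I)$ by $v\circ\tau=w$. Extend it continuously across the remaining gap, piecewise linearly, with $v(y_0)=r(x)$.

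The law $P'$ of $\{X,\tau(Y)\}$ satisfies $\mathbb E_{P'}\{v(Y)\mid X\}=r(X)$ and tends to $P$ in total variation as $u\downarrow0$. Apply (S3) to $P'$ with $\mu=\delta_{y_0}$, and let $s,u\downarrow0$. This gives $\phi_x(y_0)\ge1-\alpha$ for all but countably many $y_0$. ∎

For Corollary 1, the uniform law has $L_\alpha=1-\alpha$. If $\nu$ is not uniform, there is a continuous $h$ with $\nu(h)=0<\int h$. The function $1-\alpha-sh$ is feasible for small $s>0$, so $L_\alpha(\nu)<1-\alpha$. By Lemma 1(iii), $L(x)=1-\alpha$ exactly when the uniform law belongs to (3). ∎

### S4. Two approximation lemmas

Let $\mathcal G_K$ be the span of $w_k/w_1$ for $k=0,\ldots,K$. It contains the constants. Under Assumption 3, it is spanned by $e^{\lambda_ky}$, where the $\lambda_k=\theta_k-\theta_1$ are distinct and satisfy $|\lambda_k|\le\Lambda$ for some $\Lambda$.

**Lemma 2.** *Under Assumption 3, fix $\varepsilon\in(0,1)$. For all large $K$, the following hold in the uniform norm on $I$.*

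*(i) Each $g\in\mathcal G_K$ is within $K^{-3}\|g\|_\infty$ of a polynomial of degree at most $\lceil(1+\varepsilon)K\rceil$.*

*(ii) Each polynomial $p$ of degree at most $\lfloor(1-\varepsilon)K\rfloor$ is within $K^{-3}\|p\|_\infty$ of $\mathcal G_K$.*

*Proof.* Constants $C$ depend only on $\Lambda$. Expansion in shifted Chebyshev polynomials shows that the absolute monomial coefficients of a polynomial $p$ of degree $N$ sum to at most $C^{N+1}\|p\|_\infty$.

Let $e_j(y)$ be $j!$ times the divided difference of $\lambda\mapsto e^{\lambda y}$ at $\lambda_0,\ldots,\lambda_j$. By the Hermite–Genocchi formula, $e_j(y)=y^j\mathbb Ee^{y\xi_j}$ for a random variable with $|\xi_j|\le\Lambda$. Thus $e_0,\ldots,e_K$ form a basis of $\mathcal G_K$, and
$$e_j(y)=\sum_{i\ge0}a_{ji}y^{j+i},\qquad a_{j0}=1,\qquad|a_{ji}|\le\Lambda^i/i!.$$

(i) Write $g=\sum_jc_je_j$ and $S=\sum_j|c_j|$. Let $p=\sum_l\gamma_ly^l$ be the Taylor polynomial of $g$ of degree $N=\lceil(1+\varepsilon)K\rceil$. Then $\|g-p\|_\infty\le S\omega_K$, where $\omega_K=\sum_{i>N-K}\Lambda^i/i!$ decays faster than any exponential in $K$.

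For $l\le K$, we have $|c_l|\le|\gamma_l|+e^\Lambda\sum_{j<l}|c_j|$. Therefore
$$S\le(1+e^\Lambda)^K\sum_l|\gamma_l|\le C^K(\|g\|_\infty+S\omega_K).$$
For large $K$ this gives $S\le2C^K\|g\|_\infty$, which proves (i).

(ii) The operator $\mathcal D=\prod_{k=0}^K(d/dy-\lambda_k)$ has kernel $\mathcal G_K$ and fundamental solution $e_K/K!$. Hence $p-u\in\mathcal G_K$, where
$$u(y)=\frac1{K!}\int_0^ye_K(y-s)\,\mathcal Dp(s)\,ds.$$
With $N=\lfloor(1-\varepsilon)K\rfloor$, every derivative of $p$ is bounded by $N!\,C^{N+1}\|p\|_\infty$. The absolute coefficients of $\mathcal D$ sum to at most $(1+\Lambda)^{K+1}$. Thus
$$\|u\|_\infty\le C^K\frac{N!}{K!}\|p\|_\infty\le\frac{C^K}{(K-N)!}\|p\|_\infty,$$
which proves (ii). ∎

Define
$$V(u)=\frac12+\frac{\sin^2\pi u}{2\pi^2}\left\{\sum_{m\in\mathbb Z}\frac{\operatorname{sgn}m}{(u-m)^2}+\frac2u\right\},\qquad\Psi(u)=V(u)-1(u>0).$$
We use the following facts from Vaaler (1985, Section 2), whose function $H$ equals $2V-1$.

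- The function $V$ is entire of exponential type $2\pi$. On $\mathbb R$ it satisfies $0\le V\le1$ and $V(-u)=1-V(u)$.
- The function $\Psi$ vanishes at every nonzero integer.
- The derivative $V'$ is integrable. Its transform $\int V'(u)e^{-2\pi i\xi u}du$ equals $\pi\xi(1-|\xi|)\cot\pi\xi+|\xi|$ for $0<|\xi|<1$, and vanishes for $|\xi|\ge1$.

For $u>0$, the identity $\sum_m(u-m)^{-2}=\pi^2/\sin^2\pi u$ gives
$$-\Psi(u)=\frac{\sin^2\pi u}{2\pi^2}\left\{\frac1{u^2}+2\sum_{m\ge1}\frac1{(u+m)^2}-\frac2u\right\}.$$
The error bound for the trapezoidal rule then yields $|\Psi(u)|\le C(1+|u|)^{-3}$.

**Lemma 3.** *If $G$ is entire of exponential type at most $2\pi$ and $0\le G\le1$ on $\mathbb R$, then*
$$\mathcal J(G):=\int_{\mathbb R}|u|\,|G(u)-1(u>0)|\,du\ge\mathcal J(V)=\frac1{12}.$$

*Proof.* The transform of $V'$ is $1-\pi^2\xi^2/3+O(|\xi|^3)$ near zero, and it equals $1+2\pi i\xi\widehat\Psi(\xi)$. Since $\widehat\Psi'(0)=-2\pi i\int u\Psi(u)\,du$, we obtain $\mathcal J(V)=-\int u\Psi(u)\,du=1/12$.

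Suppose that $\mathcal J(G)<\infty$. Then $F(u)=u\{V(u)-G(u)\}$ is integrable and of exponential type at most $2\pi$. Poisson summation for such functions gives
$$\mathcal J(G)-\mathcal J(V)=\int F=\sum_{k\in\mathbb Z}F(k)=\sum_{k\ne0}k\{1(k>0)-G(k)\}\ge0.\qquad∎$$

### S5. Proof of Theorem 3

Put $H=\{f>t\}$. For $\phi:I\to[0,1]$ and integrable $g$, expansion gives
$$t\left(\int\phi-|H|\right)=\int|\phi-1_H|\,|t-f|+\int(\phi-g)f+\left\{\int gf-(1-\alpha)\right\}.\tag{S4}$$
Taking $g=\phi$ shows that $L^*(x)=|H|$.

By (3), $\mathcal N=\mathcal N\{w,r(x)\}$ consists of the laws with $\nu(g)=\int gf$ for all $g\in\mathcal G_K$. For continuous $\phi$, the classical duality for moment problems (Karlin and Studden, 1966) states that
$$\min_{\nu\in\mathcal N}\nu(\phi)=\sup\left\{\int gf:\ g\in\mathcal G_K,\ g\le\phi\right\}.\tag{S5}$$
It follows by applying the minimax theorem to $\nu(\phi-g)+\int gf$, with $\nu$ ranging over all probabilities on $I$, and absorbing $\min(\phi-g)$ into $g$.

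Write $y(\vartheta)=(1-\cos\vartheta)/2$ and $b_j=y(\vartheta_j)$ with $\vartheta_j\in(0,\pi)$. Then $y'(\vartheta_j)^2=b_j(1-b_j)$. Put
$$A_j=4\pi^2b_j(1-b_j)|f'(b_j)|.$$
We must show that $tK^2\{L_K(x)-|H|\}\to\sum_jA_j/12$. Fix $\varepsilon\in(0,1)$.

*Upper bound.* Let $N=\lfloor(1-\varepsilon)K\rfloor$. For $|\tau|\le1$, obtain $H_\tau$ from $H$ by moving the boundary point $b_1$ outward by $\tau/N$. Put $\chi_\tau(\vartheta)=1_{H_\tau}\{y(\vartheta)\}$. The convolution
$$\int\chi_\tau(\vartheta-2\pi u/N)V'(u)\,du$$
is an even trigonometric polynomial of degree at most $N$. It therefore equals $p_\tau\{y(\vartheta)\}$ for an algebraic polynomial $p_\tau$ of degree at most $N$. Integration by parts gives, away from the jumps,
$$p_\tau\{y(\vartheta)\}=\chi_\tau(\vartheta)+\sum_is_i\Psi\{N(\vartheta-z_i)/(2\pi)\},\tag{S6}$$
where the $z_i$ are the jump points of $\chi_\tau$ on $\mathbb R$ and the $s_i=\pm1$ are the jumps.

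The jump points are uniformly separated for large $N$. All terms in the sum other than the nearest one therefore total $O(N^{-3})$. The nearest term plus $\chi_\tau$ is a value of $V$. Hence $p_\tau$ takes values within $O(N^{-3})$ of $[0,1]$.

Since $\Psi$ is integrable and odd almost everywhere, and $f$ is continuous, (S6) gives $\int(p_\tau-1_{H_\tau})f=o(1/N)$ uniformly in $\tau$. Thus
$$\int p_\tau f=1-\alpha+\{t\tau+o(1)\}/N.$$
By continuity in $\tau$, there is $\tau_N\to0$ for which $p=p_{\tau_N}$ satisfies $\int pf=1-\alpha$. Therefore
$$t\left(\int p-|H|\right)=\int(p-1_H)(t-f)=\int(p-1_{H_{\tau_N}})(t-f)+o(N^{-2}).$$

In the term of (S6) belonging to a jump $z_i\in(0,\pi)$, substitute $u=N(\vartheta-z_i)/(2\pi)$. We have $|t-f|\le C(1+|u|)/N$ and $|\Psi(u)|\le C(1+|u|)^{-3}$. Dominated convergence gives
$$tN^2\left(\int p-|H|\right)\to\mathcal J(V)\sum_jA_j.$$

By Lemma 2(ii), followed by an affine correction of size $O(K^{-3})$, there is $g\in\mathcal G_K$ with $0\le g\le1$ and $\|g-p\|_\infty=O(K^{-3})$. Every $\nu\in\mathcal N$ has $\nu(g)=\int gf\ge1-\alpha-O(K^{-3})$. Lemma 1(i) yields $L_K(x)\le\int p+O(K^{-3})$. Letting $K\to\infty$ and then $\varepsilon\downarrow0$ proves the upper bound.

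*Lower bound.* Choose a feasible $\phi_K$ with $\int\phi_K\le L_K(x)+K^{-3}$. By (S5), choose $g_K\in\mathcal G_K$ with $g_K\le\phi_K$ and $\int g_Kf\ge1-\alpha-K^{-3}$. Equation (S4), the upper bound and $\min f>0$ imply
$$\|\phi_K-g_K\|_1=O(K^{-2}),\qquad t\{L_K(x)-|H|\}\ge\int|\phi_K-1_H|\,|t-f|-O(K^{-3}).\tag{S7}$$

Let $p_K$ approximate $g_K$ as in Lemma 2(i), with degree at most $N=\lceil(1+\varepsilon)K\rceil$. Put $M_K=\|p_K\|_\infty$, so that $\|p_K-g_K\|_\infty\le2K^{-3}M_K$. We claim that $M_K$ is bounded.

If $M_K>2$, then $g_K\le1$ forces $p_K$ to attain $-M_K$. Markov's polynomial inequality gives $\|p_K'\|_\infty\le2N^2M_K$. So $g_K\le-M_K/4$ on an interval of length $1/(4N^2)$. Since $\phi_K\ge0$, the first part of (S7) proves the claim. It follows that $\|p_K-\phi_K\|_1=O(K^{-2})$.

For each $j$, define $G_{Kj}(u)=p_K\{y(\vartheta_j\pm2\pi u/N)\}$, with the sign chosen so that small positive $u$ corresponds to $H$. These functions are entire and satisfy $|G_{Kj}(z)|\le M_Ke^{2\pi|\operatorname{Im}z|}$. By Montel's theorem, every subsequence has a further subsequence along which they converge locally uniformly to functions $G_j$ of exponential type at most $2\pi$.

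Fix $T>0$. In $L^1[-T,T]$, the function $G_{Kj}$ is within $O(1/K)$ of the rescaled $\phi_K$. Hence $0\le G_j\le1$ on $\mathbb R$. On the corresponding window about $b_j$ we have $|t-f|=O(1/K)$, so replacing $\phi_K$ by $p_K$ there changes the integral in (S7) by $O(K^{-3})$. The windows are disjoint for large $K$. Along the subsequence,
$$\liminf tN^2\{L_K(x)-|H|\}\ge\sum_jA_j\int_{-T}^T|u|\,|G_j(u)-1(u>0)|\,du.$$
Let $T\to\infty$, apply Lemma 3, and then let $\varepsilon\downarrow0$. ∎

### S6. Proof of Theorem 4

Put $h=c^2/\{12(K+1)\}$ and $\zeta=c^2h^2/64$. Equations (S4) and (S5) hold for arbitrary continuous weights, and $w\in\mathcal W^*$.

Suppose that $L(x)-L^*(x)<\zeta$. There are then $\phi:I\to[0,1]$ and $g_x\in\mathcal G_K$ with $g_x\le\phi$, $\int\phi<L^*(x)+\zeta$ and $\int g_xf_x\ge1-\alpha-\zeta$. The first two terms on the right of (S4) sum to at most $(t_x+1)\zeta\le2\zeta/c$. Assumption 4 gives
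$$\int_{|y-b(x)|\le c}|g_x(y)-1\{y>b(x)\}|\,|y-b(x)|\,dy\le2\zeta/c^2.\tag{S8}$$

Take such points $x_1,\ldots,x_m$ whose values $b(x_i)$ lie in one interval of length $c/2$ and are pairwise at least $h$ apart. Let $\ell_i(g)$ be the mean of $g$ over $b(x_i)+[h/4,h/2]$ minus its mean over $b(x_i)-[h/4,h/2]$. These $2m$ intervals have disjoint interiors, and their points lie at distance between $h/4$ and $c$ from every $b(x_j)$. Also, $\ell_i[1\{\cdot>b(x_j)\}]=1(i=j)$. By (S8),
$$\sum_i|\ell_i(g_{x_j})-1(i=j)|\le\frac{16}{h^2}\cdot\frac{2\zeta}{c^2}=\frac12.$$
The matrix $\{\ell_i(g_{x_j})\}$ is thus invertible, so $m\le\dim\mathcal G_K\le K+1$.

Cover $I$ by at most $3/c$ intervals of length $c/2$, and take a maximal separated family in each. Apart from a null set of $x$, the values $b(x)$ with $L(x)-L^*(x)<\zeta$ are then covered by at most $3(K+1)/c$ intervals of length $2h$. Their probability is at most $6(K+1)h/c^2=1/2$. ∎

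### S7. Proof of Theorem 5

We use the relative approximation theorem (Li et al., 2001; Har-Peled and Sharir, 2011). It provides a universal $c_0$ with the following property. For a class of VC dimension at most $d$ and $s,\varepsilon,\beta'\in(0,1/2]$, an independent sample from any law $F$, of size at least $c_0\varepsilon^{-2}s^{-1}\{d\log(1/s)+\log(1/\beta')\}$, satisfies
$$|\widehat F(T)-F(T)|\le\varepsilon\max\{F(T),s\}\tag{S9}$$
for every $T$ in the class, with probability at least $1-\beta'$.

Given earlier rounds, each class $\{(A\cap S_j)\setminus Z:A\in\mathcal A\}$ has VC dimension at most $d$. Apply (S9) with $s=\eta/B$ and $\beta'=\beta/\{2(K+1)N_\eta M\}$. Since $\log M\le d\log(B/\eta)$, doubling the universal constant makes $m_0$ sufficient. With probability at least $1-\beta/2$, (S9) then holds for every cell, population and round. We work on this event.

Write $r(T)=\mathbb E_P\{r(X)\mid X\in T\}$, whose coordinates are $Q_k^X(T)/P^X(T)$. If $\widehat Q_0(T)\ge3\eta/2$, then $P^X(T)\ge\eta$ and $Q_k^X(T)\ge\eta/B$. The empirical ratios are therefore within $2B\varepsilon/(1-\varepsilon)\le3B\varepsilon$ of $r(T)$.

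Each set added to $Z$ thus has probability at least $\eta$ and satisfies $\|r(T)-\rho_j\|>\varepsilon$. These sets are disjoint, so the audit stops within $N_\eta$ rounds, and
$$P^X(Z)\le\varepsilon^{-1}\mathbb E_P\|r(X)-\rho(X)\|.\tag{S10}$$
At termination, each $T=(A\cap S_j)\setminus Z$ with $P^X(T)\ge2\eta$ has $\widehat Q_0(T)\ge3\eta/2$ and has passed the audit. Hence $r(T)\in R_j$.

(a) The modified summands in Step 1 have the same means and norm bound as before, so (S1) and (S2) remain valid. Suppose also that $w\in\widehat{\mathcal W}_{\beta/2}$. For $T$ as above, the source law $\mu$ of $Y$ given $X\in T$ satisfies $\mu(w)=r(T)\in R_j$. The target law is $w_1\mu/\mu(w_1)$, so the coverage on $T$ is at least $1-\alpha+\varepsilon$. The coverage on $Z$ is one.

The remaining pieces of $A$ have total target probability at most $2BM\eta=\varepsilon\delta$. If $Q^X(A)\ge\delta$, the coverage on $A$ is therefore at least $(1-\varepsilon)(1-\alpha+\varepsilon)\ge1-\alpha$. The number of unlabeled observations per population is at most $n+N_\eta m_0$, which has the stated order.

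(b) The pilot condition gives $\mathbb E_P\|r-\rho\|\le2\varepsilon^2$. By (S10) and Markov's inequality, the set $Z\cup\{\|r-\rho\|>\varepsilon\}$ has target probability at most $4B\varepsilon$. For $x\in S_j$ outside this set, $R_j\subset\{r(x)\}^{8B\varepsilon}$.

By (S2), choose $n_0$ so that $\widehat{\mathcal W}_{\beta/2}\subset(\mathcal W^*)^\varepsilon$ with probability at least $1-\beta/2$ for all $n\ge n_0$. By Lemma 1(i), the average length is then at most
$$\mathbb E_QL_\alpha\big(\mathcal N[(\mathcal W^*)^\varepsilon,\{r(X)\}^{8B\varepsilon}]\big)+2\varepsilon/\alpha+\varepsilon+4B\varepsilon.$$
This tends to $\mathbb E_QL(X)$ as $\varepsilon\downarrow0$, by Lemma 1(ii) and bounded convergence. Neither this bound nor $n_0$ involves $\mathcal A$, $d$ or $\delta$.

(c) For a member $A$ of the partition, make $Y$ given $X=x$ uniform for all $x\in A$. Under this alternative, the expected length on $A$ equals the coverage on $A$, which is at least $(1-\alpha)(1-\beta)$. The law of the data has changed by at most $n\delta$ in total variation. Averaging over the partition proves the claim. ∎

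## References

Barber, R. F., Candès, E. J., Ramdas, A. and Tibshirani, R. J. (2021). The limits of distribution-free conditional predictive inference. *Information and Inference* 10, 455–482.

Bertsekas, D. P. and Shreve, S. E. (1978). *Stochastic Optimal Control: The Discrete Time Case*. Academic Press.

Gibbs, I., Cherian, J. J. and Candès, E. J. (2025). Conformal prediction with conditional guarantees. *J. R. Statist. Soc. B* 87.

Har-Peled, S. and Sharir, M. (2011). Relative $(p,\varepsilon)$-approximations in geometry. *Discrete Comput. Geom.* 45, 462–496.

Hébert-Johnson, U., Kim, M. P., Reingold, O. and Rothblum, G. N. (2018). Multicalibration: calibration for the (computationally-identifiable) masses. *Proc. ICML*.

Hore, R., Chatterjee, A. and Choudhury, S. (2026). Multi-source conformal prediction: leveraging heterogeneity via localization. arXiv:2609.14531.

Jung, C., Lee, C., Pai, M. M., Roth, A. and Vohra, R. (2021). Moment multicalibration for uncertainty estimation. *Proc. COLT*.

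Karlin, S. and Studden, W. J. (1966). *Tchebycheff Systems: With Applications in Analysis and Statistics*. Interscience.

Kim, H., Zhang, X., Zhao, J. and Tian, Q. (2024). ReTaSA: a nonparametric functional estimation approach for addressing continuous target shift. arXiv:2401.16410.

Lei, J. and Wasserman, L. (2014). Distribution-free prediction bands for non-parametric regression. *J. R. Statist. Soc. B* 76, 71–96.

Li, M., Han, K. and Ma, Y. (2026). From matrix inversion to constraints: provably tighter confidence regions for importance weights in label shift. arXiv:2609.14802.

Li, Y., Long, P. M. and Srinivasan, A. (2001). Improved bounds on the sample complexity of learning. *J. Comput. Syst. Sci.* 62, 516–527.

Liu, R.-R. and Guo, Z.-C. (2026). Learning under target shift: optimal density ratio estimation and importance-weighted regression. arXiv:2609.15785.

Podkopaev, A. and Ramdas, A. (2021). Distribution-free uncertainty quantification for classification under label shift. *Proc. UAI*.

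Ramdas, A. and Manole, T. (2023). Randomized and exchangeable improvements of Markov's, Chebyshev's and Chernoff's inequalities. arXiv:2304.02611.

Roberts, M., Mani, P., Garg, S. and Lipton, Z. C. (2022). Unsupervised learning under latent label shift. *Proc. NeurIPS*.

Si, W., Park, S., Lee, I., Dobriban, E. and Bastani, O. (2024). PAC prediction sets under label shift. *Proc. ICLR*.

Sion, M. (1958). On general minimax theorems. *Pacific J. Math.* 8, 171–176.

Stone, C. J. (1977). Consistent nonparametric regression. *Ann. Statist.* 5, 595–620.

Vaaler, J. D. (1985). Some extremal functions in Fourier analysis. *Bull. Amer. Math. Soc.* 12, 183–216.

Vovk, V. (2012). Conditional validity of inductive conformal predictors. *Proc. ACML*.

Yi, M., Tang, Y. and Wang, H. J. (2025). Distribution-free prediction sets for regression under target shift. arXiv:2510.10985.

Zhang, K., Schölkopf, B., Muandet, K. and Wang, Z. (2013). Domain adaptation under target and conditional shift. *Proc. ICML*.
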